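# A short proof of strong convergence of an extragradient method for monotone generalized variational inequalities in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Wang proposed an extragradient method for variational inequalities in a real Hilbert space, governed by a continuous maximal monotone mapping with nonempty compact convex values. We give a short proof of their theorem: if the method does not terminate and its step sizes stay away from zero, then the iterates converge strongly to the solution nearest the initial point when a solution exists, and diverge to infinity when none exists. The proof uses one increasing sequence of convex sets and one weakly convergent subsequence. It requires neither weak continuity nor boundedness on bounded sets. A separate argument shows that the divergence statement needs no bound on the step sizes.

**MSC:** 47J20; 47H05; 65K15

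**Keywords:** generalized variational inequality; extragradient method; Haugazeau projection; monotone mapping; strong convergence

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $X\subseteq\mathcal H$ and a multi-valued mapping $F$. The generalized variational inequality asks for $x^*\in X$ and $\omega^*\in F(x^*)$ with
$$\langle \omega^*,u-x^*\rangle\ge 0\qquad\text{for all }u\in X. \tag{1.1}$$
We write $X^*$ for the set of such points $x^*$.

For continuous maximal monotone $F$ with nonempty compact convex values, Chen, Wang and Wang [1] combine a line search with a projection of the initial point $x^0$ onto the intersection of $X$ and two halfspaces. Their main result [1, Theorem 3.2] concerns an infinite run with step sizes bounded away from zero. It asserts that $x^k\to P_{X^*}(x^0)$ strongly if $X^*\neq\emptyset$, and that $\|x^k-x^0\|\to\infty$ if $X^*=\emptyset$.

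The projection step goes back to Haugazeau [2] and was developed by Solodov and Svaiter [3] and by Bauschke and Combettes [4]; see [5, Proposition 2.1] for a concise account. The usual analysis shows that every weak cluster point is a solution, identifies these points, and then passes from weak to strong convergence. In the closest work on variational inequalities, the first of these steps rests on extra hypotheses. Bello Cruz and Iusem [6] treat a single-valued mapping under a uniform continuity assumption, and Díaz Millán [7] assumes an oracle whose outputs are bounded along bounded sequences. Bauschke, Chen and Wang [8] avoid weak cluster points by a Cauchy argument for projections onto decreasing sets, but their algorithm must retain all previous halfspaces.

The proof of [1, Theorem 3.1] also uses two extra properties: boundedness of $F$ on bounded sets and weak continuity of the projection residual. Neither follows from the hypotheses. On $X=\mathcal H=\ell^2$, the mapping $F(x)=(x_n^{2n+1})_{n\ge1}$ is monotone and locally Lipschitz, hence maximal monotone, and it equals its own residual. Yet $2e_n\rightharpoonup0$ while $\|F(2e_n)\|\to\infty$ (compare [8, Example 3.2]). We know of no earlier complete proof under the hypotheses of [1].

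Our proof looks for just one solution within distance $\lim_k\|x^k-x^0\|$ of $x^0$, since a single inequality then forces strong convergence to it. Minty's classical argument [9] produces this solution from any subsequence along which the values of $F$ chosen by the line search are bounded. The new step, Lemma 3.2, finds such a subsequence by projecting $x^0$ onto an *increasing* sequence of convex sets. It uses the classical Cauchy estimate for nested projections, as in [8], with the inclusions reversed. The proof of the main theorem does not need uniqueness of weak cluster points, the Kadec–Klee property, convexity of $X^*$, or any sum or surjectivity theorem for maximal monotone operators.

Section 2 fixes the assumptions and proves three elementary facts. Section 3 states the algorithm and proves the theorem of [1] as Theorem 3.1. It closes with a supplement, Theorem 3.2, which removes the step-size bound from the divergence statement.

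## 2 Preliminaries

We write $B(c,\rho)$ for a closed ball and $P_K$ for the projection onto a nonempty closed convex set $K$. Recall that $\langle v-P_K(v),u-P_K(v)\rangle\le0$ for all $u\in K$. In particular, if $p=P_K(0)$ and $u\in K$, then
$$\langle p,u-p\rangle\ge0,\qquad\text{or equivalently}\qquad \|u-p\|^2\le\|u\|^2-\|p\|^2. \tag{2.1}$$

**Definition 2.1** A multi-valued mapping $F$ is

(i) *monotone* if $\langle \xi-w,x-u\rangle\ge0$ whenever $\xi\in F(x)$ and $w\in F(u)$, and *maximal monotone* if moreover its graph has no proper monotone extension;

(ii) *lower semicontinuous on $X$* if, whenever $x_n\to x$ in $X$ and $\xi\in F(x)$, there are $\xi_n\in F(x_n)$ with $\xi_n\to\xi$;

(iii) *upper semicontinuous on $X$* if, for each $x\in X$, every open set containing $F(x)$ contains $F(u)$ for all $u\in X$ near $x$;

(iv) *continuous on $X$* if both (ii) and (iii) hold.

**Standing assumption.** *The mapping $F:\mathcal H\to2^{\mathcal H}$ is monotone with nonempty values. On $X$ it is continuous and has compact values.*

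**Remark 2.1** This covers the setting of [1], whether the maximal monotone mapping there is taken to be defined on $\mathcal H$, as in its Section 1, or only on $X$, as in its Section 2. The first case is immediate. In the second case $X=\mathcal H$. Indeed, let $v\in\mathcal H$, $x=P_X(v)$ and $\xi\in F(x)$. For each $t\ge0$, adding the pair $(x,\xi+t(v-x))$ to the graph preserves monotonicity, so $\xi+t(v-x)\in F(x)$. Since $F(x)$ is bounded, $v=x\in X$.

The first lemma is Minty's argument [9].

**Lemma 2.1** *Let $K\subseteq X$ be convex, $x\in K$ and $v\in\mathcal H$. If $\langle w-v,u-x\rangle\ge0$ for all $u\in K$ and $w\in F(u)$, then $\langle \xi-v,u-x\rangle\ge0$ for all $u\in K$ and $\xi\in F(x)$.*

*Proof* Choose $w_n\in F(x+(u-x)/n)$ with $w_n\to\xi$, and pass to the limit in $\langle w_n-v,u-x\rangle\ge0$. □

The second is a standard consequence of local boundedness.

**Lemma 2.2** *For every $c\in\mathcal H$ there are $\rho,M>0$ such that*
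$$\langle\zeta,y-c\rangle\ge\rho\|\zeta\|-M(1+\|y\|)\qquad\text{for all }y\in\mathcal H,\ \zeta\in F(y).$$

*Proof* The values of $F$ on some ball $B(c,\rho)$ are bounded in norm by a constant $L$. For $X=\mathcal H$ this is immediate from upper semicontinuity and compactness of $F(c)$. In general it is Rockafellar's theorem [10] that a monotone mapping is locally bounded at each interior point of its domain.

We may assume $\zeta\ne0$. Take $u=c+\rho\zeta/\|\zeta\|$ and $w\in F(u)$. Then
$$\langle\zeta,y-c\rangle-\rho\|\zeta\|=\langle\zeta,y-u\rangle\ge\langle w,y-u\rangle\ge-L(\|y\|+\|c\|+\rho).\qquad\square$$

The third is a variant of the intersection results of Minty [11] and of Debrunner and Flor [12].

**Lemma 2.3** *Suppose $0\in X$, $T>0$ and $\theta\ge0$. Let $S$ be a set of pairs $(y,\zeta)$ with $y\in X$, $\zeta\in F(y)$ and $\|y\|\le T+\theta\langle\zeta,y\rangle$. Then some $p\in X\cap B(0,T)$ satisfies $\langle\zeta,p-y\rangle\le0$ for all $(y,\zeta)\in S$.*

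*Proof* Since $K=X\cap B(0,T)$ is weakly compact, we may assume that $S=\{(y_i,\zeta_i)\}_{i=1}^n$ is finite. If no such $p$ exists, the compact convex set $\{(\langle\zeta_i,u-y_i\rangle)_{i}:u\in K\}\subseteq\mathbb R^n$ misses the nonpositive orthant. Separation gives weights $\mu_i\ge0$ with sum $1$ such that
$$\varphi(u):=\sum_i\mu_i\langle\zeta_i,u-y_i\rangle>0\qquad\text{for all }u\in K.$$
The point $\bar y=\sum_i\mu_iy_i$ lies in $K$, because $\|\bar y\|\le T-\theta\varphi(0)\le T$. But for $w\in F(\bar y)$, monotonicity gives $\varphi(\bar y)\le\sum_i\mu_i\langle w,\bar y-y_i\rangle=0$, a contradiction. □

## 3 Main results

Put $r(x,\xi)=x-P_X(x-\xi)$. By the characterization of projections, $x\in X$ solves (1.1) exactly when $r(x,\xi)=0$ for some $\xi\in F(x)$. The method of [1] is as follows.

**Algorithm 3.1** Fix $\sigma,\gamma\in(0,1)$ and $x^0\in X$. For $k=0,1,\dots$ perform two steps.

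*Step 1.* Stop if $x^k\in X^*$. Otherwise pick any $\xi^k\in F(x^k)$, and put $z^k=P_X(x^k-\xi^k)$ and $r^k=x^k-z^k$. Let $\eta_k$ be the largest of $1,\gamma,\gamma^2,\dots$ for which, at $y^k=x^k-\eta_kr^k\in X$, some $\zeta^k\in F(y^k)$ satisfies
$$\langle\zeta^k,r^k\rangle\ge\sigma\|r^k\|^2. \tag{3.1}$$

*Step 2.* Put $x^{k+1}=P_{X\cap H_k^1\cap H_k^2}(x^0)$, where
$$H_k^1=\{u:\langle\zeta^k,u-y^k\rangle\le0\},\qquad H_k^2=\{u:\langle x^0-x^k,u-x^k\rangle\le0\}.$$

**Remark 3.1** In [1] the inequality defining $H_k^1$ is imposed for all $\zeta\in F(y^k)$. This gives the same set $X\cap H_k^1$, and hence the same iterates. Indeed, monotonicity and Lemma 2.1 with $v=\zeta$ give $\langle\zeta,u-y^k\rangle\le\langle\zeta^k,u-y^k\rangle$ for $u\in X$.

From now on the algorithm is assumed to generate an infinite sequence. After a translation we may take $x^0=0$, so that
$$H_k^2=\{u:\langle x^k,u-x^k\rangle\ge0\}=\{u:\|u-x^k\|^2\le\|u\|^2-\|x^k\|^2\}. \tag{3.2}$$
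Put $\delta_k=\|x^{k+1}-x^k\|$, and define the closed convex sets
$$Z_k=X\cap H_k^2\cap\bigcap_{j\ge k}H_j^1 .$$
The next lemma collects the usual estimates for methods of this type [1, 3, 4].

**Lemma 3.1** *The following statements hold.*

(i) $X^*\subseteq Z_0\subseteq Z_1\subseteq\cdots$.

(ii) *The norms $\|x^k\|$ increase to a limit $R\le\infty$. If $R<\infty$, then $\delta_k\to0$.*

(iii) $0<\sigma\|x^k-y^k\|^2\le\langle\zeta^k,x^k-y^k\rangle\le\delta_k\|\zeta^k\|$. *In particular, $x^k\notin H_k^1$.*

*Proof* (i) If $x^*,\omega^*$ satisfy (1.1), then $\langle\zeta^j,y^j-x^*\rangle\ge\langle\omega^*,y^j-x^*\rangle\ge0$ for all $j$. As $H_0^2=\mathcal H$, this gives $X^*\subseteq Z_0$. By (2.1), $X\cap H_k^1\cap H_k^2\subseteq H_{k+1}^2$, whence $Z_k\subseteq Z_{k+1}$.

(ii) Since $x^{k+1}\in H_k^2$, we have $\delta_k^2\le\|x^{k+1}\|^2-\|x^k\|^2$.

(iii) The three inequalities follow in turn from $r^k\neq0$, from (3.1) with $\eta_k\le1$, and from $x^{k+1}\in H_k^1$. □

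We can now prove the statement that replaces boundedness of $F$ on bounded sets.

**Lemma 3.2** *If $R<\infty$, then $\{\zeta^k\}$ has a bounded subsequence.*

*Proof* Suppose $\|\zeta^k\|\to\infty$. By Lemma 3.1,
$$\|y^k\|\le R+(\delta_k\|\zeta^k\|/\sigma)^{1/2}=o(\|\zeta^k\|).$$
Hence, by Lemma 2.2, for each $c\in\mathcal H$ there is $\varepsilon>0$ such that, for all large $k$,
$$\langle\zeta^k,y^k-c\rangle\ge\varepsilon\|\zeta^k\|,\qquad\text{that is,}\qquad B(c,\varepsilon)\subseteq H_k^1. \tag{3.3}$$
Taking $c=0$ gives $\|y^k\|\le\langle\zeta^k,y^k\rangle$ for all large $k$. So Lemma 2.3, with $\theta=1$ and $T$ large, applies to all the pairs $(y^k,\zeta^k)$ and shows that $Z_0\ne\emptyset$.

Let $p^k=P_{Z_k}(0)$. For $k<l$ we have $p^k\in Z_l$, so (2.1) gives
$$\|p^k-p^l\|^2\le\|p^k\|^2-\|p^l\|^2 .$$
Thus $\|p^k\|$ is nonincreasing and $p^k$ converges strongly to some $c$. Take $\varepsilon$ from (3.3) for this $c$. Fix $k$ so large that $\|p^k-c\|<\varepsilon$ and $B(c,\varepsilon)\subseteq H_j^1$ for all $j\ge k$.

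Since $x^k\notin H_k^1$, we have $p^k\ne x^k$, and so $\|x^k\|<\|p^k\|$ by (3.2). A small step from $p^k$ toward $x^k$ therefore lowers the norm. But it stays in the convex set $X\cap H_k^2$ and in $B(c,\varepsilon)$, hence in $Z_k$. This contradicts the definition of $p^k$. □

**Theorem 3.1** (Chen, Wang and Wang [1, Theorem 3.2]) *Under the standing assumption, let Algorithm 3.1 generate an infinite sequence with $\inf_k\eta_k>0$. If $X^*\ne\emptyset$, then $x^k$ converges strongly to $P_{X^*}(x^0)$, the unique solution nearest to $x^0$. If $X^*=\emptyset$, then $\|x^k-x^0\|\to\infty$.*

*Proof* By Lemma 3.1(i) and (3.2), every solution $x^*$ satisfies
$$\|x^*-x^k\|^2\le\|x^*\|^2-\|x^k\|^2\qquad\text{for all }k. \tag{3.4}$$
So every solution has norm at least $R$. A solution of norm at most $R$ is the strong limit of $\{x^k\}$, and is therefore the unique solution of least norm. Both assertions thus follow once we show that *if $R<\infty$, there is a solution of norm at most $R$.*

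Let $R<\infty$. By Lemma 3.2 there is a subsequence along which $\zeta^k$ is bounded and $x^k\rightharpoonup\bar x\in X\cap B(0,R)$. All limits below are taken along it. Lemma 3.1 gives $r^k=(x^k-y^k)/\eta_k\to0$.

The projection inequality $\langle r^k-\xi^k,u-z^k\rangle\le0$ can be rewritten as
$$\langle\xi^k,x^k-u\rangle\le\langle r^k,\xi^k+z^k-u\rangle\qquad\text{for all }u\in X. \tag{3.5}$$
Taking $u=0$ and applying Lemma 2.2 with $c=0$, we get
$$(\rho-\|r^k\|)\|\xi^k\|\le M(1+R)+\|r^k\|\|z^k\|.$$
As $z^k=x^k-r^k$ is bounded along the subsequence, so is $\xi^k$. The right side of (3.5) therefore tends to $0$. For $u\in X$ and $w\in F(u)$, monotonicity now gives
$$\langle w,\bar x-u\rangle=\lim\langle w,x^k-u\rangle\le\limsup\langle\xi^k,x^k-u\rangle\le0 .$$
By Lemma 2.1 with $K=X$ and $v=0$, we conclude that $\bar x\in X^*$. □

This completes the proof of the main theorem. In [1] the divergence assertion is taken from Theorem 3.1 of that paper, which assumes $\inf_k\eta_k>0$. The wording of [1, Theorem 3.2] can also be read as claiming divergence without that assumption. The following supplement, which was not used above, proves this stronger claim too.

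**Theorem 3.2** *Under the standing assumption, let Algorithm 3.1 generate an infinite sequence, with no lower bound assumed on $\eta_k$. Then $X^*=\emptyset$ if and only if $\|x^k-x^0\|\to\infty$.*

*Proof* If $X^*\neq\emptyset$, then $R<\infty$ by (3.4), which does not depend on the step sizes. Suppose that $X^*=\emptyset$ and $R<\infty$. Note that $R>0$, since $\delta_0>0$.

(a) *No subsequence of $\{x^k\}$ converges strongly.* This is the usual line-search argument, as in [13]. Suppose $x^k\to\bar x$ along a subsequence. By upper semicontinuity and compactness of $F(\bar x)$, we may assume that $\xi^k\to\xi\in F(\bar x)$ and that $\eta_k$ converges. Then $r^k\to\bar r:=r(\bar x,\xi)$, which is nonzero because $X^*=\emptyset$. The points $y^k$ converge, so $\zeta^k$ is bounded by local boundedness, and Lemma 3.1 forces $\eta_k\to0$.

For large $k$ the trial points $x^k-\gamma^{-1}\eta_kr^k\in X$ were therefore rejected, and they tend to $\bar x$. By lower semicontinuity, $F$ has values $\omega^k\to\xi$ at these points. Rejection means that $\langle\omega^k,r^k\rangle<\sigma\|r^k\|^2$, so $\langle\xi,\bar r\rangle\le\sigma\|\bar r\|^2$. But (3.5) with $u=x^k$ gives $\langle\xi,\bar r\rangle\ge\|\bar r\|^2$ in the limit, a contradiction.

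(b) *For each $T\ge R$ there is a point $c=u_T$ of $X$, of norm $T$, for which (3.3) holds.* Let $K=X\cap B(0,T)$. Lemma 2.3 with $\theta=0$, applied to the graph of $F$ over $K$, and Lemma 2.1 give $u_T\in K$ and $\omega\in F(u_T)$ with $\langle\omega,y-u_T\rangle\ge0$ for all $y\in K$.

When one closed convex set meets the interior of another, the normal cone to their intersection is the sum of their normal cones [14, Chapter 16]. Hence there is $\kappa_T\ge0$, equal to zero unless $\|u_T\|=T$, with $\langle\omega+\kappa_Tu_T,y-u_T\rangle\ge0$ for all $y\in X$. Since $X^*=\emptyset$, we have $\kappa_T>0$ and $\|u_T\|=T$. By monotonicity,
$$\langle\zeta^k,y^k-u_T\rangle\ge\kappa_T\langle u_T,u_T-y^k\rangle\qquad\text{for all }k. \tag{3.6}$$

We must show that $\langle\zeta^k,y^k-u_T\rangle/\|\zeta^k\|$ has a positive lower limit. Along a subsequence with $\|\zeta^k\|\to\infty$, this follows as at the start of the proof of Lemma 3.2. Along a subsequence with $\zeta^k$ bounded, it follows from (3.6), because then $x^k-y^k\to0$, while $2\langle u_T,u_T-x^k\rangle\ge\|u_T-x^k\|^2$ has a positive lower limit by (a).

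(c) *For some $T>R$, the segment $[u_R,u_T]$ contains a point $p\in Z_0$.* Lemma 3.1(iii) gives $\|\zeta^k\|\ge\sigma\|x^k-y^k\|\ge\sigma(\|y^k\|-R)$. So, by (3.3) for $c=u_R$, there are $\theta>0$ and $T>R$ with
$$\|y^k\|\le T+\theta\langle\zeta^k,y^k-u_R\rangle\qquad\text{for all }k,$$
where $T$ is chosen large enough to cover the finitely many initial indices. With $\beta=\kappa_TT\theta$, inequality (3.6) yields
$$\langle\zeta^k,y^k-u_T\rangle\ge\kappa_TT(T-\|y^k\|)\ge-\beta\langle\zeta^k,y^k-u_R\rangle .$$
Thus $p=(u_T+\beta u_R)/(1+\beta)$ lies in $X$ and in every $H_k^1$.

(d) *Some subsequence of $\{x^k\}$ converges strongly.* We have $p\in H_k^2$ for all $k$. By (3.2) and (a), $u_R\notin H_k^2$ for large $k$. For such $k$ choose $q^k\in[u_R,p]$ with $\langle x^k,q^k-x^k\rangle=0$.

By (b) and convexity, there is $\varepsilon>0$ such that $H_j^1$ contains $[u_R,u_T]+B(0,\varepsilon)$ for all large $j$. Fix $t\in(0,1)$ with $2Tt\le\varepsilon$. For large $k$ and all $l>k$, the point $(1-t)q^k+tx^k$ then belongs to $Z_k\subseteq H_l^2$. Using $\langle x^l,q^l\rangle=\|x^l\|^2$ and $\|x^k\|\le\|x^l\|$, we obtain
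$$0\le(1-t)\langle x^l,q^k-q^l\rangle+t\langle x^l,x^k-x^l\rangle\le R\|q^k-q^l\|-\frac t2\|x^k-x^l\|^2 .$$
The points $q^k$ lie on a segment, so they have a Cauchy subsequence. The corresponding subsequence of $\{x^k\}$ is Cauchy as well, which contradicts (a). □
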